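# Convergence of the Dynamic Programming Algorithm under Attainment Conditions in Place of Compactness

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider infinite horizon problems defined by a monotone mapping under a uniform increase assumption. Bertsekas proved that, under two continuity assumptions, compactness of certain level sets in the control space implies convergence of the Dynamic Programming algorithm and existence of an optimal stationary policy. We derive these conclusions from attainment of minima, with no topology on the control space.

For stochastic control with nonnegative costs, it suffices that the one-stage minimum be attained, by a control of finite limiting cost, whenever the terminal cost is an average of the iterates. We prove a corresponding result for mappings that are neither convex nor concave. It uses a larger set of terminal costs, a Lipschitz condition, and a dominated convergence property for difference quotients at the minimizing controls. A third attainment condition contains the compactness condition. For bounded problems built from a convex risk measure that is continuous from below, attainment always guarantees convergence if and only if the risk measure is also continuous from above.

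## 1. Introduction

The Dynamic Programming (D.P.) algorithm approaches an infinite horizon problem through problems with more and more stages. When costs are nonnegative the iterates increase, but their limit may lie below the optimal value function. The difficulty is the interchange of an increasing limit with an infimum over controls, and the standard remedy is compactness.

To see what else might justify the interchange, take a deterministic system $x_{k+1}=g(x_k,u_k)$ with cost per stage $h\ge0$ and optimal value function $f^*$. The algorithm is

$$v_0=0,\qquad v_{k+1}(x)=\inf_u\{h(x,u)+v_k[g(x,u)]\}.\tag{1}$$

The following variant of an example of Strauch [5] shows that attainment of the infima in (1) is not enough.

**Example 1:** The states are $*,0,1,2,\dots$. A state $y\ge1$ moves to $y-1$, at cost 1 if $y=1$ and at no cost otherwise. State 0 is absorbing and cost-free. At $*$ one chooses $u\in\{1,2,\dots\}$, pays $1-1/(2u)$, and moves to state $u$. Every infimum in (1) is attained, and $u=1$ is optimal over the infinite horizon. Nevertheless

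$$v_k(*)=1-\frac1{2k}\to1,\qquad f^*(*)=\frac32 .$$

Now let the number $N$ of stages after the first be random, with $\Pr(N\ge u)=1/u$. This replaces $v_k$ in (1) by an average of the iterates. Control $u$ then costs $1+1/(2u)$, and no control is best.

The purpose of this paper is to show that, for large classes of problems, every failure of convergence produces a failure of attainment of this kind. We work in the abstract framework of Bertsekas [1] and strictly extend its main result, Proposition 10. For mappings that are affine in the value function, the idea is close to the theorems of James [14] and Simons [15]. The main new step is a bisection argument that needs neither convexity nor concavity of the mapping. Results and counterexamples are given in Section 4, and proofs in Section 5.

## 2. Monotone Mappings and Tame Controls

Let $X$ and $U$ be nonempty sets, let $b\in[-\infty,\infty)$, and let $F$ consist of all functions $f:X\to[b,\infty]$. Inequalities and limits of functions are pointwise. We set $0\cdot\infty=0$ and $\arctan(\pm\infty)=\pm\pi/2$. We are given $H:X\times U\times F\to[b,\infty]$ such that

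$$f\le f'\ \Rightarrow\ H(x,u,f)\le H(x,u,f').\tag{2}$$

For $\mu:X\to U$ put

$$T_\mu(f)(x)=H[x,\mu(x),f],\qquad T(f)(x)=\inf_uH(x,u,f).\tag{3}$$

We use the two continuity properties of [1] one state $x$ at a time. Neither is a standing assumption.

**P1.** For every $u$, $H(x,u,\cdot)$ commutes with limits of nondecreasing sequences in $F$.

**P2.** There is $\alpha>0$ such that $H(x,u,f+r)\le H(x,u,f)+\alpha r$ for all $u\in U$, $f\in F$ and scalars $r>0$.

We need one further notion. Let $S$ be a set of functions from a set $Y$ to $(-\infty,\infty]$, with a least element $\underline f$ and a greatest element $\bar f$. A nondecreasing functional $\Phi:S\to\mathbb R$ is *tame at* $f\in S$ if the following holds. Whenever $f^j\in S$, $f^j\ge f$, $s_j\in(0,1]$, and

$$\frac{f^j-f}{s_j}\le\bar f-\underline f,\qquad \frac{f^j-f}{s_j}\to0\qquad\text{on }\{\bar f<\infty\},\tag{4}$$

we have

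$$\frac{\Phi(f^j)-\Phi(f)}{s_j}\to0.\tag{5}$$

We call $\Phi$ *tame* if it is tame at every $f\in S$. Thus tameness is a dominated convergence theorem for upward difference quotients. If $S\subset F$, a control $u$ is *tame at $x$ on $S$* if $H(x,u,\cdot)$ is real-valued and tame on $S$.

In the following examples tameness reduces to a finiteness condition. We take $b=0$ and $h\ge0$, and all measures are nonnegative with countable support.

**Deterministic and Stochastic Control with Additive or Exponential Cost**

$$H(x,u,f)=h(x,u)+\int f\,d\nu_{x,u}.\tag{6}$$

The measure $\nu_{x,u}$ incorporates any discount factor or multiplicative cost. By dominated convergence, $u$ is tame if and only if $H(x,u,\bar f)<\infty$.

**Minimax Control with Finitely Many Opposing Actions**

$$H(x,u,f)=\max_{w\in W(x,u)}\Big\{h(x,u,w)+\int f\,d\nu_{x,u,w}\Big\}.\tag{7}$$

Here $W(x,u)$ is finite and the $\nu_{x,u,w}$ are probability measures, so P2 holds. The increment of a maximum is at most the largest increment of its terms. Hence $u$ is again tame if and only if $H(x,u,\bar f)<\infty$.

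**Control with a Recursive Risk Functional** (see e.g. [19])

$$H(x,u,f)=\rho\big(h(x,u,\cdot)+f[g(x,u,\cdot)]\big).\tag{8}$$

Here $\rho$ is a nondecreasing functional on the $[0,\infty]$-valued functions on a countable set $W$, with $\rho(0)=0$ and $\rho(Z+r)=\rho(Z)+r$. Then P2 holds. Suppose that $W$ carries a probability and that $\rho$ is Lipschitz in the $L^q$ norm for some $1\le q<\infty$. By dominated convergence, $u$ is tame whenever $h(x,u,\cdot)+\bar f[g(x,u,\cdot)]\in L^q$. This covers conditional value-at-risk. It also covers expectations under Lipschitz distortions of probability, which in general are neither convex nor concave.

## 3. The Optimization Problem

Let $\Pi$ be the set of policies $\pi=\{\mu_0,\mu_1,\dots\}$, where $\mu_k:X\to U$. Let $f_0\in F$ satisfy the uniform increase assumption

$$f_0(x)\le H(x,u,f_0)\qquad\text{for all }x,u.\tag{9}$$

Put $f_{0,\pi}=f_0$ and $f_{k,\pi}=(T_{\mu_0}\cdots T_{\mu_{k-1}})(f_0)$, and define

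$$f_\pi=\lim_kf_{k,\pi},\qquad f^*=\inf_\pi f_\pi,\qquad f_k=\inf_\pi f_{k,\pi},\qquad v_k=T^k(f_0).\tag{10}$$

By (2) and (9), the sequences $f_{k,\pi}$, $f_k$, $v_k$ are nondecreasing, and $v_k\le f_k\le f^*$. Denote the limits of $f_k$ and $v_k$ by $f_\infty$ and $v_\infty$. We seek conditions under which

$$v_\infty=f_\infty=f^*=T(f^*)\tag{11}$$

and some stationary policy $\{\mu,\mu,\dots\}$ is optimal at every state.

Proposition 10 of [1] gives these conclusions under the following assumptions: P1 holds at all states; P2 holds at all states with a common $\alpha$; $f_0>-\infty$; $U$ is a Hausdorff space; and, for some $\bar k$, the sets

$$U_k(x,\lambda)=\{u: H(x,u,v_k)\le\lambda\}\tag{12}$$

are compact for all $x$, all real $\lambda$ and all $k\ge\bar k$. (Under these assumptions $v_k=f_k$, by Proposition 3 of [1].)

Compactness of the sets (12) is still the basic condition for convergence from $f_0$ in the later abstract theory [2], [3], [4]. The necessary and sufficient conditions in those works, such as $v_\infty=T(v_\infty)$, restate the interchange that has to be verified. For Markov decision processes, the conditions of Schäl [6] and the inf-compactness conditions of [7], [8] also rest on compact level sets.

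Other results use a different kind of hypothesis or change the algorithm. Whittle's bridging condition [9], extended by Yu [12], requires some iterate to dominate a positive multiple of $f^*$. Maitra and Sudderth [10] iterate transfinitely. Yu and Bertsekas [11] start the algorithm above $f^*$. Peng, Stachurski and Yang [13] assume, as we do, that minima are attained. They also require every policy operator to be globally stable, and they prove convergence from above.

Our conditions use terminal costs built from the iterates. Let $P_n$ be the set of probability distributions $p$ on $\{n,n+1,\dots,\infty\}$. Sums with respect to such $p$ include the term $k=\infty$. If $v_n>-\infty$ everywhere, put

$$v_p=\sum_kp_kv_k,\qquad M_n=\{v_p:p\in P_n\}.\tag{13}$$

Let $S_n$ be the smallest set that contains $v_n,v_{n+1},\dots$ and is closed under convex combinations, limits of nondecreasing sequences, and the operations

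$$(f,f')\mapsto\max\{f,f'-r\},\qquad 0\le r<\infty.\tag{14}$$

Both $M_n$ and $S_n$ have least element $v_n$ and greatest element $v_\infty$. If the iterates are measurable, lower semicontinuous or convex, so are all members of these sets. Attainment therefore needs to be checked only within such a class.

## 4. Main Results

Property P1 is generally lost on taking an infimum over controls. Tameness, in contrast, survives an infimum that is attained. The first proposition shows that tameness in turn implies continuity from below, although it refers only to perturbations from above.

**Proposition 1:** Let $z_0\le z_1\le\cdots$ be functions from a set $Y$ to $(-\infty,\infty]$, with limit $z_\infty$. Let $S$ be a convex set of functions lying between $z_0$ and $z_\infty$. Assume that $S$ contains every $z_k$ and is closed under limits of nondecreasing sequences. Let $\Phi:S\to\mathbb R$ be nondecreasing and tame, and assume one of the following:

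(a) $\Phi$ is concave.

(b) $S$ is closed under (14), and there is $\alpha>0$ such that $\Phi(f')\le\Phi(f)+\alpha r$ whenever $f,f'\in S$, $r>0$ and $f'\le f+r$.

Then $\Phi(z_k)\to\Phi(z_\infty)$.

The next result concerns a random, almost surely finite horizon and a single initial state. It requires no continuity property of $H$.

**Proposition 2:** Let $f_0(x)>-\infty$. Suppose that, for every probability distribution $p$ on $\{0,1,\dots\}$, the infimum of $\sum_kp_kf_{k,\pi}(x)$ over $\Pi$ is attained by a policy with $f_\pi(x)<\infty$. Then $f_\infty(x)=f^*(x)$.

Our main result involves only one-stage minimizations.

**Proposition 3:** Suppose that for each $x$ with $v_\infty(x)<\infty$ there is an integer $n\ge0$ for which one of the following conditions holds. Both $n$ and the condition may depend on $x$.

**A.** P1 holds at $x$, and for every $p\in P_n$ the function

$$u\mapsto\sum_kp_k\arctan H(x,u,v_k)\tag{15}$$

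attains its infimum.

**B.** We have $v_n>-\infty$. For every $f\in M_n$, the infimum of $H(x,u,f)$ over $U$ is attained by a control that is tame at $x$ on $M_n$. For each tame control $u$, $H(x,u,\cdot)$ is concave on $M_n$.

**C.** We have $v_n>-\infty$, and P2 holds at $x$. For every $f\in S_n$, the infimum of $H(x,u,f)$ over $U$ is attained by a control that is tame at $x$ on $S_n$.

Then (11) holds and there is an optimal stationary policy.

For the mapping (6), condition B says only that each $H(x,\cdot,v_p)$ has a minimizer $u$ with $H(x,u,v_\infty)<\infty$. For the mapping (7), condition C says the same with $S_n$ in place of $M_n$.

Four counterexamples show why the hypotheses in B and C are present. In all of them $b=0$, $f_0=0$, and P1 holds. By the *countdown model* we mean the system of Example 1 away from the state $*$:

$$H(0,u,f)=f(0),\qquad H(1,u,f)=1+f(0),\qquad H(y,u,f)=f(y-1)\quad(y\ge2).$$

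The mapping $H(*,u,f)$ is specified in each case and depends on $f$ only through $f(1),f(2),\dots$. For $y\ge1$ we have $v_k(y)=1$ if $y\le k$, and $v_k(y)=0$ otherwise. Moreover $f_k=v_k$, and P1 gives $f^*(*)=T(v_\infty)(*)$.

**Counterexample 1:** No prescribed rate of decay can be imposed on $p$. Let $1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots$ be positive and tend to 0. In the countdown model take $U=\{1,2,\dots\}$ and

$$H(*,u,f)=1-\tfrac12\sqrt{\varepsilon_u}+f(u).$$

Suppose that $\sum_{u\le k<\infty}p_k=O(\varepsilon_u)$. Then $H(*,u,v_p)$ tends to $1+p_\infty$ and lies below this limit for large $u$, so its infimum is attained. Yet $v_\infty(*)=1$ and $f^*(*)\ge3/2$.

**Counterexample 2:** The finiteness required of a tame control cannot be omitted. Take $X=\{*,1\}$, $U=(0,1]$, and

$$H(1,u,f)=1+f(1),\qquad H(*,u,f)=1-\sqrt u+uf(1).$$

This mapping has the form (6) and satisfies P2. The infimum is attained for every $f\in F$. Yet $v_\infty(*)\le1$ and $f^*(*)=\infty$.

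**Counterexample 3:** Concavity and P2 cannot both be omitted. In the countdown model take $U=\{1,2,\dots\}\times[0,1)$ and

$$H(*,(y,a),f)=\frac{(f(y)-a)^+}{1-a}.$$

All controls are tame. Let $0\le f\le v_\infty$. If $f(y)<1$ for some $y\ge1$, the control $(y,f(y))$ attains the minimum 0. Otherwise all controls give the value 1. Thus the infimum is always attained, but $v_\infty(*)=0$ and $f^*(*)=1$.

**Counterexample 4:** In C, tameness cannot be replaced by continuity under pointwise convergence. In the countdown model let $U$ be the set of sequences $1=u_0\ge u_1\ge\cdots\ge0$. Write $u_\infty=\lim_yu_y$, and set

$$H(*,u,f)=u_\infty+2\sup_{y\ge1}\min\{(f(y)-u_y)^+,\ u_{y-1}-u_\infty\}.$$

Then P2 holds with $\alpha=2$. Since $u_{y-1}-u_\infty\to0$, each $H(*,u,\cdot)$ is continuous under pointwise convergence.

Every $f\in S_0$ is nonincreasing on $\{1,2,\dots\}$, with values in $[0,1]$ there. We claim that $H(*,u,f)\ge\inf_{y\ge1}f(y)$. This is clear unless $\delta=\inf_{y\ge1}f(y)-u_\infty$ is positive. In that case take the first $y\ge1$ with $u_y-u_\infty\le\delta/2$. Both entries of the minimum are then at least $\delta/2$, which proves the claim. Equality holds for the control $u_y=f(y)$, $y\ge1$. So the infimum is attained on $S_0$, but $v_\infty(*)=0$ and $f^*(*)=1$.

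Next we compare Proposition 3 with the compactness condition.

**Proposition 4:** Let P1 hold at $x$. Suppose that, for some $n$ and some Hausdorff topology on $U$, the sets $U_k(x,\lambda)$ are compact for all $k\ge n$ and all real $\lambda$. Then A holds at $x$.

Hence Proposition 3 contains Proposition 10 of [1]. The inclusion is strict even for stochastic control with bounded costs.

**Example 2:** In the countdown model let $U$ be the unit sphere of $\ell^2$. Let $\phi_1,\phi_2,\dots$ run through the coordinate vectors and their negatives, each infinitely often. Put $\tau_0(u)=1$ and $\tau_k(u)=4^{-k}(2+\langle\phi_k,u\rangle)$ for $k\ge1$. These numbers decrease to 0, so

$$H(*,u,f)=\sum_{y\ge1}[\tau_{y-1}(u)-\tau_y(u)]f(y)$$

is an expectation, and $H(*,u,v_k)=1-\tau_k(u)$. Each $H(*,\cdot,v_p)$ is the restriction of a continuous affine function on $\ell^2$, and it attains its minimum on the sphere. Thus B holds.

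On the other hand, $U_k(*,1-2\cdot4^{-k})=\{u\in U:\langle\phi_k,u\rangle\ge0\}$. Any finitely many of these sets intersect, but for every $n\ge1$ their intersection over $k\ge n$ is empty. So no Hausdorff topology makes the sets (12) compact for all large $k$. The bridging condition also fails, since $v_k(k+1)=0$ and $f^*(k+1)=1$.

For convex risk measures we can say exactly when attainment implies convergence. Let $W=\{1,2,\dots\}$. Let $\rho:\ell^\infty(W)\to\mathbb R$ be nondecreasing and convex, with $\rho(0)=0$ and $\rho(Z+r)=\rho(Z)+r$. Assume that $\rho$ is continuous along uniformly bounded nondecreasing sequences. Extend it to $[0,\infty]$-valued $Z$ by $\rho(Z)=\lim_{r\to\infty}\rho(\min\{Z,r\})$. A *bounded problem for $\rho$* is a problem given by (8), with any $X$, $U$ and $g$, in which $f_0=0$ and both $h\ge0$ and $f^*$ are bounded.

**Proposition 5:** For such $\rho$ the following are equivalent.

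(a) $\rho$ is continuous along uniformly bounded nonincreasing sequences.

(b) Equation (11) holds in every bounded problem for $\rho$ in which $\inf_uH(x,u,f)$ is attained for all $x\in X$ and $f\in S_0$.

If (a) fails, there is a bounded problem with $f_\infty\ne f^*$ in which the infimum is attained for all $x$ and all $f$ with $0\le f\le f^*$.

Two restrictions are singled out in [1]: assumption (9), and the absence of measurability requirements on policies. The proof of Proposition 3 allows some relaxation of both.

**Proposition 6:** (a) Replace (9) by $f_0\le\liminf_kT^k(f_0)$. Define $f_\pi=\limsup_kf_{k,\pi}$ and $v_k=\inf_{m\ge k}T^m(f_0)$. If the hypothesis of Proposition 3 holds for this sequence, then $T^k(f_0)\to f^*=T(f^*)$ and there is an optimal stationary policy.

(b) Consider the nonnegative cost Borel model of [3, Chapter 9]. It has Borel state and control spaces, an analytic constraint set, a lower semianalytic cost, a Borel transition kernel, and universally measurable policies. Suppose that for each $x$ with $v_\infty(x)<\infty$ there is $n$ such that, for every $p\in P_n$, the function $H(x,\cdot,v_p)$ attains its infimum over the admissible controls at some $u$ with $H(x,u,v_\infty)<\infty$. Then $v_\infty=f^*$, and there is a universally measurable optimal stationary policy.

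The principle that attainment can substitute for compactness is due to James [14] and Simons [15]. For uniformly bounded sequences, the Lemma in Section 5 is a special case of Simons' inequality, and this case suffices for condition A. Versions of that inequality for unbounded sequences are surveyed in [16].

The closest results to Proposition 1 are the theorem of Jouini, Schachermayer and Touzi [17] and its extensions by Delbaen, by Orihuela and Ruiz Galán, and by Owari (see [18]). They characterize order continuity of a finite monotone convex functional on a vector space of random variables by attainment in its dual representation. Part (a) of Proposition 1 is a variant for functionals given only on a subset of an order interval. Part (b) assumes no dual representation. To our knowledge it is new, as are the applications to the D.P. algorithm.

Our results have two limitations. First, the conditions of Proposition 3 are not necessary for convergence in an individual problem. In a discounted problem with bounded costs, for instance, the algorithm converges whether or not minima are attained. Second, conditions B and C do not cover general minimax problems with infinitely many opposing actions. Proposition 5, applied to $\rho(Z)=\sup_wZ(w)$, shows that attainment of the one-stage minima is not sufficient there.

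## 5. Proofs

We repeatedly use the following observation.

**Touching principle.** Let $\Phi\le\Psi$ be nondecreasing real functionals on $S$. If $\Phi(f)=\Psi(f)$ and $\Psi$ is tame at $f$, then $\Phi$ is tame at $f$.

Indeed, $0\le\Phi(f^j)-\Phi(f)\le\Psi(f^j)-\Psi(f)$ whenever $f^j\ge f$.

**Proof of Proposition 1:** We show that a discontinuity would persist in a nested family of shrinking order intervals and would contradict tameness at a common point.

Put $Y_0=\{z_\infty<\infty\}$ and $d_m=z_\infty-z_m$ on $Y_0$, so that $d_m\downarrow0$. Inequalities involving differences of functions are meant on $Y_0$. All others hold on $Y$.

A *chain of size $s$* is a nondecreasing sequence $(a_m)_{m\ge n}$ in $S$ whose limit $a$ satisfies $a-a_m\le sd_m$ for all $m\ge n$. Its *lower value* is $\lim_m\Phi(a_m)$, and its *gap* is $\Phi(a)-\lim_m\Phi(a_m)$. The sequence $(z_m)_{m\ge0}$ is a chain of size 1. Suppose, to obtain a contradiction, that its gap exceeds some $c>0$.

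*Step 1: Lowering a chain.* Let $(a_m)_{m\ge n}$ be a chain of size $s$ with limit $a$ and lower value $L$, and let $L<\lambda\le\Phi(a)$. We claim that there is a chain $(a'_m)_{m\ge n}$ of size $s$, with limit $a'$, such that

$$a_n\le a'_m\le a_m,\qquad\Phi(a')=\lambda.\tag{16}$$

In case (a), put $\chi(\theta)=\Phi((1-\theta)a_n+\theta a)$ for $0<\theta\le1$. This function is concave and nondecreasing, hence continuous on $(0,1]$. Tameness at $a_n$, used with $s_j=1$, gives $\chi(\theta)\to\Phi(a_n)\le L$ as $\theta\downarrow0$. Hence $\chi(\theta)=\lambda$ for some $\theta\in(0,1]$. Take $a'_m=(1-\theta)a_n+\theta a_m$.

In case (b), put $\chi(r)=\Phi(\max\{a_n,a-r\})$ for $r\ge0$. This function is Lipschitz, and $\chi(0)=\Phi(a)$. Tameness at $a_n$, again with $s_j=1$, gives $\chi(r)\to\Phi(a_n)\le L$ as $r\to\infty$. Hence $\chi(r)=\lambda$ for some $r$. Take $a'_m=\max\{a_n,a_m-r\}$.

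In both cases $a'-a'_m\le a-a_m$, which proves the claim.

*Step 2: Shrinking a chain.* Let $(a_m)_{m\ge n}$ be a chain of size $s$ with limit $a$ and gap greater than $cs$. We claim that there is a chain $(a'_m)_{m\ge n'}$ with $n'>n$, size $s'\in(0,s/2]$, gap greater than $cs'$, and limit $a'$, such that

$$a_n\le a'_{n'}\le a'\le a,\qquad a-a'_{n'}\le2s'd_{n'},\qquad\Phi(a)-\Phi(a')\ge cs'.\tag{17}$$

We first find a chain $(\hat a_m)_{m\ge n'}$ with $n'>n$, size $s'\in(0,s/2]$, limit $\hat a$ and lower value $\hat L$, such that

$$a_n\le\hat a_{n'}\le\hat a\le a,\qquad a-\hat a_{n'}\le2s'd_{n'},\tag{18}$$

$$\Phi(\hat a)-\hat L>cs',\qquad\Phi(a)-\hat L>2cs'.\tag{19}$$

For $i\ge0$ put

$$\sigma_i=2^{-i}s,\qquad a^i_m=(1-2^{-i})a+2^{-i}a_m .$$

Then $(a^i_m)_{m\ge n}$ is a chain of size $\sigma_i$ with limit $a$. Let $L_i$ be its lower value and $\gamma_i=\Phi(a)-L_i$ its gap. The numbers $\gamma_i$ are nonnegative and nonincreasing, and $\gamma_0>cs$.

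*Case 1: $\gamma_i$ does not tend to 0.* Choose $i\ge1$ with $\gamma_i>2c\sigma_i$. Then (18) and (19) hold with $s'=\sigma_i$, $n'=n+1$ and $\hat a_m=a^i_m$.

*Case 2: $\gamma_i\to0$.* We have

$$\sum_{i\ge0}(\gamma_i-\gamma_{i+1})=\gamma_0>cs=\sum_{i\ge0}c\sigma_{i+1}.$$

So there is a least $i$ with $\gamma_i-\gamma_{i+1}>c\sigma_{i+1}$. Put $s'=\sigma_{i+1}$. By the minimality of $i$,

$$\gamma_i\ge\gamma_0-c(\sigma_1+\dots+\sigma_i)>c\sigma_i=2cs'.\tag{20}$$

Since $L_{i+1}>L_i+cs'$, we can choose $n'>n$ with

$$\Phi(a^{i+1}_{n'})>L_i+cs'.\tag{21}$$

Set $\hat a_m=\frac12(a^i_{n'}+a^i_m)$ for $m\ge n'$. This is a chain of size $s'$, with first term $a^i_{n'}$ and limit $\hat a=\frac12(a^i_{n'}+a)=a^{i+1}_{n'}$. Thus (18) holds. Also $\hat a_m\le a^i_m$, so $\hat L\le L_i$. Now (19) follows from (20) and (21).

In either case put $\lambda=\min\{\Phi(\hat a),\Phi(a)-cs'\}$. By (19), $\lambda>\hat L+cs'$. Apply Step 1 to $(\hat a_m)$ with this $\lambda$. The resulting chain has first term $\hat a_{n'}$ and lower value at most $\hat L$, so its gap exceeds $cs'$. Relations (16) and (18) give (17).

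*Step 3: Passing to the limit.* Apply Step 2 repeatedly, starting from $(z_m)_{m\ge0}$. Let the $j$th chain have first index $n_j$, first term $l^j$, limit $f^j$ and size $s_j$, with $s_0=1$. By (17),

$$l^j\le l^{j+1}\le f^{j+1}\le f^j .$$

Hence $f=\lim_jl^j$ belongs to $S$, and $l^{j+1}\le f\le f^{j+1}$ for every $j$. Using (17) again,

$$0\le\frac{f^j-f}{2s_{j+1}}\le d_{n_{j+1}},\qquad\frac{\Phi(f^j)-\Phi(f)}{2s_{j+1}}\ge\frac{\Phi(f^j)-\Phi(f^{j+1})}{2s_{j+1}}\ge\frac c2 .$$

Since $2s_{j+1}\le1$ and $n_j\to\infty$, this contradicts tameness at $f$. ∎

**Remark.** In case (a), tameness is needed only at those $f\in S$ with the following property: for each $\varepsilon>0$ there is a finite convex combination $l$ of $z_0,z_1,\dots$ such that $0\le f-l\le\varepsilon d_0$.

Indeed, concavity gives $\gamma_i\le2^{-i}\gamma_0$. So Step 2 always takes Case 2, with $i=0$. By induction, every term of the chains produced in Step 3, and of the chains $(\hat a_m)$ to which Step 1 is applied, is a finite convex combination of the $z_k$. Tameness is used only at the first terms $\hat a_{n'}$ and at the function $f$ of Step 3. The latter satisfies $0\le f-l^j\le s_jd_0$, with $s_j\to0$.

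We next introduce coordinates for distributions. Identify $p\in P_0$ with the sequence $t_k=\sum_{k\le i\le\infty}p_i$, $k\ge1$. This is an affine bijection onto the set $D$ of nonincreasing sequences in $[0,1]$, and $p_\infty=\lim_kt_k$. The unit mass at $k$ corresponds to the indicator $z_k$ of $\{1,\dots,k\}$, and $z_\infty\equiv1$. The set $S=D$ satisfies the requirements of Proposition 1, with $Y=\{1,2,\dots\}$.

**Lemma:** Let $I$ be a nonempty set. For each $i\in I$, let $c_0(i)\le c_1(i)\le\cdots$ be real numbers with a real limit $c_\infty(i)$. Suppose that $\sum_kp_kc_k(i)$ attains its infimum over $I$ for every $p\in P_0$ with $p_\infty=0$. Then

$$\lim_k\inf_ic_k(i)=\inf_ic_\infty(i).$$

**Proof:** In the coordinates just introduced, $\sum_kp_kc_k(i)$ equals

$$\Psi_i(t)=c_0(i)+\sum_{k\ge1}t_k[c_k(i)-c_{k-1}(i)].$$

Each $\Psi_i$ is affine and nondecreasing on $D$. It is tame by dominated convergence for series. The functional $\Phi=\inf_i\Psi_i$ is concave and nondecreasing. It is real-valued because the infimum is attained at $t=0$.

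By the touching principle, $\Phi$ is tame at every $t$ with $t_k\to0$. These include all the points described in the Remark, since finite convex combinations of the $z_k$ have finite support. Hence $\Phi(z_k)\to\Phi(z_\infty)$. ∎

**Proof of Proposition 2:** Apply the Lemma with $I=\{\pi:f_\pi(x)<\infty\}$ and $c_k(\pi)=f_{k,\pi}(x)$. The hypothesis, applied to unit masses, shows that $I$ is nonempty and that $\inf_Ic_k=f_k(x)$. Also $\inf_Ic_\infty=f^*(x)$. ∎

**Proof of Proposition 3:** Fix $x$ with $v_\infty(x)<\infty$. We show that

$$\min_uH(x,u,v_\infty)=\lim_kT(v_k)(x),\tag{22}$$

where the minimum is attained. This part of the proof works for any nondecreasing sequence $(v_k)$ in $F$ for which A, B or C holds. Attainment is part of each condition: take the unit mass at $\infty$ in A, and $f=v_\infty$ in B and C.

Under A, apply the Lemma with $I=U$ and $c_k(u)=\arctan H(x,u,v_{n+k})$. By P1, $c_\infty(u)=\arctan H(x,u,v_\infty)$. Since $\arctan$ is an increasing homeomorphism of $[-\infty,\infty]$ onto its range, (22) follows.

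Under C, put $\Phi(f)=T(f)(x)$ for $f\in S_n$. At each $f$ the infimum is attained by a tame control. So $\Phi$ is real-valued, and it is tame by the touching principle. Property P2 gives the inequality in Proposition 1(b). That proposition, with $z_k=v_{n+k}$, yields (22).

Under B, the functional $T(\cdot)(x)$ is real-valued and tame on $M_n$ for the same reason. It is concave there, being the infimum over the tame controls. Shift indices by $n$ to identify $P_n$ with $D$, and write $v^t$ for the average (13) corresponding to $t\in D$. The map $t\mapsto v^t$ preserves convex combinations. It is nondecreasing, because the order on $D$ is the stochastic order of distributions. On $\{v_\infty<\infty\}$ we have

$$v^t=v_n+\sum_{k\ge1}t_k(v_{n+k}-v_{n+k-1}).$$

By dominated convergence for this series, if $t^j,t,s_j$ satisfy (4) in $D$, then $v^{t^j},v^t,s_j$ satisfy (4) in $M_n$. Hence $t\mapsto T(v^t)(x)$ is nondecreasing, concave and tame on $D$. Proposition 1(a) yields (22).

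The right side of (22) equals $v_\infty(x)$. Let $\mu(x)$ be a minimizing control. At a state with $v_\infty(x)=\infty$, choose $\mu(x)$ arbitrarily; there $H(x,u,v_\infty)\ge v_{k+1}(x)$ for all $u$ and $k$, so $H(x,u,v_\infty)=\infty$. Thus

$$T_\mu(v_\infty)=T(v_\infty)=v_\infty .$$

Since $f_0\le v_\infty$, we get $T_\mu^k(f_0)\le v_\infty$ for all $k$. Therefore, for $\pi=\{\mu,\mu,\dots\}$,

$$f^*\le f_\pi\le v_\infty\le f_\infty\le f^*.$$

This proves (11) and the optimality of $\pi$. (This last verification step is the one behind Proposition 2 of [1].) ∎

**Proof of Proposition 4:** Compact sets in a Hausdorff space are closed. So $q_k=\arctan H(x,\cdot,v_k)$ is lower semicontinuous for $n\le k<\infty$. By P1, $q_\infty=\sup_kq_k$ is lower semicontinuous too. So is the uniformly convergent sum $q=\sum_kp_kq_k$, and $q\ge q_n$.

If $q\equiv\pi/2$, every control is a minimizer. Otherwise $\{q\le\arctan\lambda\}$ is nonempty for some real $\lambda$. It is a closed subset of the compact set $U_n(x,\lambda)$, so $q$ attains its infimum. ∎

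**Proof of Proposition 5:** Assume (a), and consider a problem as in (b). Fix $x$ and $u$, and let $f^j,f,s_j$ satisfy (4) in $S_0$. Put

$$Z=h(x,u,\cdot)+f[g(x,u,\cdot)],\qquad E_j=\frac{(f^j-f)[g(x,u,\cdot)]}{s_j}.$$

The $E_j$ are nonnegative and uniformly bounded, and they tend to 0 pointwise. By convexity and (a),

$$0\le\frac{\rho(Z+s_jE_j)-\rho(Z)}{s_j}\le\rho\Big(Z+\sup_{i\ge j}E_i\Big)-\rho(Z)\to0 .$$

So every control is tame and condition C holds. This proves (b).

Now assume that (a) fails. Being convex and Lipschitz on $\ell^\infty$, $\rho$ has a subgradient at every point. Every subgradient $m$ is a positive linear functional with $m(1)=1$. Put

$$\kappa(m)=1-\lim_km(1_{\{1,\dots,k\}})\ge0 .$$

We claim that $\kappa(m)>0$ for some subgradient. This fact belongs to the theory of [17], [18], and we derive it from the Lemma.

Suppose the claim is false. Then every subgradient is summation against a probability distribution on $W$. Let $Z_k\downarrow Z_\infty$ be uniformly bounded. Let $I$ be the set of pairs $(Z,m)$ with $m$ a subgradient at $Z$, and put

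$$c_k(Z,m)=-\rho(Z)-m(Z_k-Z),\qquad0\le k\le\infty.$$

Then $c_k\uparrow c_\infty$. For every $p\in P_0$, the function $\sum_kp_kc_k$ has minimum $-\rho(\sum_kp_kZ_k)$, attained at $Z=\sum_kp_kZ_k$. The Lemma gives $\rho(Z_k)\to\rho(Z_\infty)$. So (a) holds, a contradiction.

Choose $Z^0$ and a subgradient $m$ at $Z^0$ with $\kappa(m)>0$. Use the countdown model, whose deterministic transitions have the form (8). Take $U=[0,1]^W$, $K=1+\|Z^0\|_\infty$, and

$$g(*,u,w)=w,\qquad h(*,u,w)=K+Z^0(w)-u(w)+m(u).$$

This is a bounded problem. Let $0\le f\le f^*$, and let $f_W\in[0,1]^W$ be the restriction of $f$ to $W$. By the subgradient inequality,

$$H(*,u,f)=K+m(u)+\rho(Z^0+f_W-u)\ge K+\rho(Z^0)+m(f_W),$$

with equality at $u=f_W$. Thus the infimum is always attained. Moreover

$$f_\infty(*)=K+\rho(Z^0)+1-\kappa(m)<K+\rho(Z^0)+1=f^*(*).$$

So (b) fails, and the last assertion is proved. ∎

**Proof of Proposition 6:** (a) The new sequence $(v_k)$ is nondecreasing and satisfies $T(v_k)\le v_{k+1}$. By (22) there is $\mu$ with $T_\mu(v_\infty)\le v_\infty$; this inequality is trivial where $v_\infty=\infty$. Since $f_0\le v_\infty$, we obtain $T^k(f_0)\le T_\mu^k(f_0)\le v_\infty$. Hence, for $\pi=\{\mu,\mu,\dots\}$,

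$$v_\infty=\liminf_kT^k(f_0)\le\limsup_kT^k(f_0)\le f^*\le f_\pi\le v_\infty .$$

Finally, letting $k\to\infty$ in $T^{k+1}(f_0)\le T(v_\infty)\le v_\infty$ gives $f^*=T(f^*)$.

(b) We use three facts about this model from [3, Chapter 9]:

- The iterates $v_k$ are lower semianalytic.
- If $v_\infty=T(v_\infty)$, then $v_\infty=f^*$.
- If the infimum defining $T(f^*)(x)$ is attained for every $x$, there is a universally measurable optimal stationary policy.

By the first fact, all members of $M_n$ are nonnegative and universally measurable. So $H(x,u,\cdot)$ is defined on $M_n$ and has the form (6), with a general measure. Controls with $H(x,u,v_\infty)<\infty$ are tame by dominated convergence. The proof of (22) under B evaluates $H$ only on $M_n$, and so applies unchanged. Thus $v_\infty=T(v_\infty)$, with the infimum attained at every state. The other two facts complete the proof. ∎
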